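# The Triangular Pattern Is the Worst for a Sparse Gaussian Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse Gaussian matrix has zeros in prescribed positions and independent real standard normal entries elsewhere. Such matrices are the factors in a model of random sparse inputs for superfast low rank approximation (hereafter *LRA*), whose accuracy depends on the norms of their inverses. Viswanath and Trefethen showed that this norm grows like $2^n$ for the full triangular $n\times n$ pattern. We ask whether another pattern can be worse, and we prove that none can.

Namely, let $G$ be an almost surely nonsingular sparse Gaussian matrix and let $\mathbf b$ be an independent Gaussian vector. Then $\mathbb E\ln(1+\|G^{-1}\mathbf b\|^2)\le n\ln4$. Equality holds only for the full triangular pattern, up to permutations of rows and columns. The same pattern is the unique maximizer for any number of right-hand sides, with the norm replaced by a ratio of volumes.

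We deduce that $\|G^{-1}\|\le 2^{n+O(\sqrt n)}$ with probability close to 1 for every such pattern. We also bound the products of the smallest singular values and find the exact worst case error amplification of the primitive CUR algorithm on sparse factor-Gaussian inputs. Our main tool is a strengthening of Barvinok's lower bound on the geometric mean of a Gaussian determinant.

## 1 Introduction

### 1.1 Sparse Gaussian matrices, a hard pattern, and our question

A *pattern* is a matrix $A=(a_{ij})$ of zeros and ones. Write $G\in\mathcal G_A$, and call $G$ *sparse Gaussian*, if $G$ is obtained by replacing the ones of $A$ with independent real standard normal variables. If $A$ has no zeros, call $G$ *Gaussian*. A square pattern is *admissible* if its permanent $\operatorname{per}A$ is positive. In that case $G$ is nonsingular with probability 1, and otherwise it is always singular.

Pan, Luan, Svadlenka, and Zhao [PLSZ17] model sparse inputs of low numerical rank by perturbed products of two sparse Gaussian matrices. Their error analysis for these inputs uses the estimate $\operatorname{Probability}\{\|G^+\|\ge1/x\}\le\sqrt{2q/\pi}\,x$, stated in their Appendix A.3 for every pattern of full column rank $q$. Its proof applies a small ball bound for a fixed vector to a singular vector, which depends on $G$. The estimate fails in the following known example.

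**Example 1** (cf. [VT98]). Call the $n\times n$ pattern whose ones are exactly the entries on and below the diagonal *full triangular*. Solve $G\mathbf x=\mathbf b$ by forward substitution, for an independent Gaussian vector $\mathbf b$. Then
$$1+\|\mathbf x\|^2=\prod_{i=1}^n(1+c_i^2)$$
for independent standard Cauchy variables $c_i$. Since $\mathbb E\ln(1+c_i^2)=\ln4$, the norm $\|\mathbf x\|$ grows like $2^n$.

This raises our question: **which pattern makes a sparse Gaussian matrix hardest to invert?**

The norm of the inverse is not monotone in the pattern, since it is polynomial in $n$ for both the diagonal and the dense pattern. A general pattern also has no order in which to perform substitution. Cramer's rule gives only $\mathbb E\ln\|G^{-1}\|\le\frac12n\ln n+O(n)$.

### 1.2 Ratios of volumes and our first main result

The *volume* $v_2(M)$ of a matrix is the product of its singular values. For a nonsingular $n\times n$ matrix $G$ and an $n\times k$ matrix $B$, write
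$$\Lambda(G,B):=\frac{v_2((G\,|\,B))}{v_2(G)}=\det(I_k+X^TX)^{1/2},\qquad X=G^{-1}B.$$
For an admissible pattern $A$, let $G\in\mathcal G_A$, let $B$ be an independent Gaussian matrix, and define
$$\Delta_k(A):=\mathbb E\ln\Lambda(G,B),\qquad 
\omega_k:=\tfrac12\Big(\psi\big(\tfrac{k+1}2\big)-\psi\big(\tfrac12\big)\Big).$$
Here $\psi$ is the digamma function. We have $\omega_1=\ln2$, $\omega_2=1$, and $\omega_k\le\ln(2\sqrt k)$ (see Section 2.2).

**Theorem 2.** *For all $n,k\ge1$ and every admissible $n\times n$ pattern $A$,*
$$\Delta_k(A)\le n\,\omega_k .$$
*Equality holds if and only if $A$ is full triangular up to permutations of its rows and columns. In particular,* $\mathbb E\ln(1+\|G^{-1}\mathbf b\|^2)\le n\ln4$.

### 1.3 The norm of the pseudo inverse and our second main result

The next theorem replaces the estimate of [PLSZ17] quoted above.

**Theorem 3.** *Let $G$ be a $p\times q$ sparse Gaussian matrix that has full rank $n=\min\{p,q\}$ with probability 1. Then $\mathbb E\log_2\|G^+\|_F\le n+1$, and for all $t>0$,*
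$$\operatorname{Probability}\Big\{\|G^+\|_F\ge2^{n+1}\exp\big(\pi\sqrt{nt/2}+t\big)\Big\}\le e^{-t}.$$
*For the full triangular pattern,* $\mathbb E\log_2\|G^{-1}\|_F\ge n-\frac12$.

We also show that band patterns of bounded width come arbitrarily close to the rate 2 (Theorem 17). In contrast, patterns with no block triangular form have rate below $1.888$ (Theorem 12).

For LRA of rank $r$, it follows that the primitive CUR algorithm loses on average at most $2r$ bits in each entry, and that some patterns attain this bound (Theorem 18).

### 1.4 Our techniques and an auxiliary result of interest

The function $\Delta_k$ is subadditive over the diagonal blocks of a block triangular pattern. The difficulty therefore lies in the patterns that have no such form. For them we estimate the two volumes in $\Lambda$ separately, in terms of numbers of matchings.

For an $n\times n$ pattern $A$ and $G\in\mathcal G_A$, write
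$$D(A):=(2e^\gamma)^n\exp\mathbb E\ln(\det G)^2,$$
where $\gamma$ is Euler's constant. Set $D(A)=0$ if $A$ is not admissible. Barvinok's bound [B99] is $D(A)\ge\operatorname{per}A$, which is too weak for our purpose. We prove in Theorem 10 that
$$D(A)\ge(\operatorname{per}A)^2/\operatorname{per}A'$$
for every admissible $(n-1)\times(n-1)$ submatrix $A'$ of $A$.

In a pattern with no block triangular form, a large permanental minor forces another one to be small (Lemma 8). A large minor raises our upper bound on the numerator of $\Lambda$. The small one then raises our lower bound on the denominator by as much.

### 1.5 Related works

The closest work is that of Viswanath and Trefethen [VT98]. They proved that the $n$th root of the condition number of a full triangular Gaussian matrix converges to 2 almost surely. Cheung and Cucker [CC09] considered arbitrary patterns and bounded the *componentwise* condition numbers polynomially. Those numbers do not control $\|G^{-1}\|$.

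Polynomial bounds on the norm of the inverse are known under restrictions on the pattern. Rudelson and Zeitouni [RZ16] and Cook [C18] cover broadly connected patterns. Sankar, Spielman, and Teng [SST06] cover zero-preserving perturbations of symmetric matrices, and they observe that their bound fails without symmetry.

Tikhomirov [T23] allows any variance profile, but studies $G-zI$ for a shift $z$ much larger than the standard deviations of the entries. We know of no earlier determination of the worst pattern, or of the worst growth rate, over all patterns.

We borrow the following tools:

- the identity $\mathbb E(\det G)^2=\operatorname{per}A$ of Godsil and Gutman [GG81];
- the treatment of a squared determinant as a quadratic form in one row at a time [B99];
- the factorial rook polynomial [GJW75] and the Heilmann–Lieb theorem [HL72];
- the standard counting device of superimposing two matchings (cf. [JSV04]).

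### 1.6 Organization of the paper

PART I (Sections 2–4) contains definitions and our estimates for matchings and determinants. PART II (Sections 5 and 6) proves Theorems 2 and 3 and some complements to them. PART III (Sections 7 and 8) treats CUR LRA and lists open problems. The Appendix verifies one elementary inequality.

# PART I. DEFINITIONS, MATCHINGS, AND GAUSSIAN DETERMINANTS

## 2 Basic Definitions and Properties

### 2.1 Patterns

$M(i|j)$ denotes the matrix $M$ without its row $i$ and column $j$. The remaining rows and columns keep their labels. The empty matrix has determinant and permanent 1. We identify a pattern with a bipartite graph on its rows and columns, so that $\operatorname{per}A$ counts perfect matchings.

An $n\times n$ pattern with $n\ge2$ is *fully indecomposable* if no permutations of rows and columns make it block triangular with two nonempty square diagonal blocks. This holds if and only if all the patterns $A(i|j)$ are admissible [BR91, Section 4.2]. Such a pattern has at least two ones in every row and column.

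Call row $i$ *good* if $A(i|j)$ is admissible whenever $a_{ij}=1$.

**Lemma 4.** *Every nonempty admissible pattern has a good row.*

*Proof.* Permute the columns so that the diagonal consists of ones, and draw an arc $i\to j$ whenever $a_{ij}=1$. Choose $i$ in a strongly connected component that no arc leaves. Every arc $i\to j$ then lies on a directed cycle. This cycle and the loops at the other vertices give a perfect matching that contains $(i,j)$. ∎

### 2.2 Geometric means and Gaussian quadratic forms

For a random variable $Y\ge0$, write $\operatorname{gm}(Y):=\exp\mathbb E\ln Y$, with $\operatorname{gm}(0):=0$. Recall that $\ln|P|$ is integrable for every nonzero polynomial $P$ in Gaussian variables. This justifies all the expectations of logarithms below.

The geometric mean is superadditive:
$$\operatorname{gm}(Y+Z)\ge\operatorname{gm}(Y)+\operatorname{gm}(Z).\tag{1}$$
Indeed, Jensen's inequality gives $\operatorname{gm}(\frac Y{Y+Z})+\operatorname{gm}(\frac Z{Y+Z})\le1$.

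Write $\ell_m:=\mathbb E\ln\chi^2(m)=\ln2+\psi(m/2)$. Then
$$\ell_1=-\gamma-\ln2,\qquad 2\omega_k=\ell_{k+1}-\ell_1,\qquad D(A)=e^{-n\ell_1}\operatorname{gm}((\det G)^2).$$
Gauss's integral for $\psi$ gives
$$\epsilon_k:=\ell_{k+1}-\ln k=\int_0^\infty e^{-ks}\Big(\frac1s-\frac1{\sinh s}\Big)ds .$$
The expression in parentheses lies in $(0,s/6]$. Hence
$$0<\epsilon_{k+1}<\epsilon_k\le\frac1{6k^2},\qquad\epsilon_1=\ln2-\gamma=0.11593\ldots\tag{2}$$
In particular, $2\omega_k\le\ln k+\epsilon_1-\ell_1=\ln(4k)$.

**Lemma 5.** *Let $q$ be a positive semidefinite quadratic form and let $\xi$ be a centered normal vector with covariance matrix $\Sigma$ and $\mathbb Eq(\xi)>0$.*

*(i) If $q$ has rank at most $m$, then* $\ell_1\le\mathbb E\ln q(\xi)-\ln\mathbb Eq(\xi)\le\ell_m-\ln m$.

*(ii) If $\Sigma$ increases in the semidefinite order, then $\mathbb E\ln q(\xi)$ does not decrease. It strictly increases if $\mathbb Eq(\xi)$ does.*

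*(iii) For independent standard normal $g_1,g_2$ and $a,b\ge0$,* $\operatorname{gm}(a^2g_1^2+b^2g_2^2)=e^{\ell_1}(a+b)^2$.

*Proof.* Let $Q$ be the matrix of $q$. Then $q(\xi)$ is distributed as $\sum_i\lambda_ig_i^2$, where the $\lambda_i$ are the eigenvalues of $Q^{1/2}\Sigma Q^{1/2}$.

The function $\mathbb E\ln\sum_{i\le m}\lambda_ig_i^2$ is concave and symmetric. On the simplex $\sum_i\lambda_i=1$ it is therefore smallest at a vertex and largest at the center. This proves (i). Claim (ii) follows from the monotonicity of eigenvalues.

For (iii), use polar coordinates. The radius contributes $\ell_2=\ell_1+\ln4$. The mean of $\ln(a^2\cos^2\theta+b^2\sin^2\theta)$ over the circle is $2\ln\frac{a+b}2$. ∎

## 3 Three Bounds on the Numbers of Matchings

Let $A$ be an $n\times n$ pattern and let $J$ be the $n\times k$ matrix of ones. Let $R_k(A)$ count the matchings of $(A\,|\,J)$ that cover all $n$ rows. If $N_m$ counts the matchings of $A$ with $n-m$ edges, then
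$$R_k(A)=\sum_m\binom km m!\,N_m,\qquad N_0=\operatorname{per}A,\qquad N_1=\sum_{i,j}\operatorname{per}A(i|j).\tag{3}$$

### 3.1 Admissible patterns

**Lemma 6.** *If $A$ is admissible, then $R_k(A)\le(k+1)^n\operatorname{per}A$. If $A$ is fully indecomposable, then*
$$R_k(A)\le T\operatorname{per}A\quad\text{for}\quad T=T_{n,k}:=\tfrac12(k+2)(k+1)^{n-1}.$$

*Proof.* Apply induction on $n$, starting from $n=0$. Let $i$ be a good row and fix any $l$ with $a_{il}=1$.

Exactly $R_k(A(i|j))$ matchings use a given edge $(i,j)$ of $A$. Now suppose that row $i$ uses a given column of $J$. The other rows are then matched into the $n$ columns of $A$ and $k-1$ columns of ones. Filling column $l$ with ones shows that there are at most $R_k(A(i|l))$ such matchings.

Since row $i$ is good, the inductive hypothesis applies to all these submatrices and gives
$$R_k(A)\le(k+1)^{n-1}\big(\operatorname{per}A+k\operatorname{per}A(i|l)\big).$$
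We always have $\operatorname{per}A(i|l)\le\operatorname{per}A$. If row $i$ has at least two ones, we can choose $l$ with $\operatorname{per}A(i|l)\le\frac12\operatorname{per}A$. ∎

**Lemma 7.** *If $A$ is admissible, then* $R_k(A)/\operatorname{per}A\le(R_1(A)/\operatorname{per}A)^k$.

*Proof.* By the Heilmann–Lieb theorem [HL72], the polynomial $\sum_mN_mx^m$ has only real roots. So it equals $N_0\prod_i(1+\alpha_ix)$ for some $\alpha_i>0$. Hence $m!\,N_m/N_0\le(\sum_i\alpha_i)^m=(N_1/N_0)^m$. Substitute this into (3). ∎

### 3.2 The largest and smallest permanental minors

**Lemma 8.** *Let $A$ be fully indecomposable and let $\mu:=\min_{h,l}\operatorname{per}A(h|l)$. Then for all $i$ and $j$,*
$$\mu\operatorname{per}A(i|j)\le\tfrac14(\operatorname{per}A)^2.$$

*Proof.* If $a_{ij}=1$, choose $l\ne j$ with $a_{il}=1$. Then $\operatorname{per}A(i|j)+\operatorname{per}A(i|l)\le\operatorname{per}A$, and the claim follows.

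Now let $a_{ij}=0$. Let $d\ge2$ be the number of ones in row $i$. By transposing if necessary, assume that column $j$ has at least $d$ ones. Let $\mathcal S$ be the family of edge sets in which row $i$ and column $j$ have degree 2 and all other vertices have degree 1.

Deleting one edge $(i,l)$ and one edge $(h,j)$ from a member of $\mathcal S$ leaves a perfect matching of $A(h|l)$. There are four choices, and the operation is reversible. Therefore
$$4|\mathcal S|=\sum_{h,l}a_{il}a_{hj}\operatorname{per}A(h|l)\ge d^2\mu.\tag{4}$$

Superimpose $\nu\in\mathcal S$ and a perfect matching $\sigma$ of $A(i|j)$. In the resulting multigraph $\Gamma$ every vertex has degree 2. Thus $\Gamma$ consists of doubled edges and of some number $c$ of even cycles of length at least 4. Row $i$ lies on one of these cycles.

At most $2^{c-1}$ pairs $(\nu,\sigma)$ produce a given $\Gamma$. Indeed, a doubled edge belongs to both $\nu$ and $\sigma$. On each cycle, assigning one edge to $\nu$ or $\sigma$ determines all the others by the degree conditions. On the cycle through row $i$ there is no choice, because both edges at that row belong to $\nu$.

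On the other hand, exactly $2^c$ ordered pairs of perfect matchings of $A$ produce $\Gamma$, and in each pair the two matchings differ in row $i$. Sum over $\Gamma$ and apply the Cauchy–Schwarz inequality:
$$2|\mathcal S|\operatorname{per}A(i|j)\le(\operatorname{per}A)^2-\sum_la_{il}(\operatorname{per}A(i|l))^2\le\Big(1-\frac1d\Big)(\operatorname{per}A)^2 .$$
Combine this with (4) and notice that $2(d-1)/d^3\le1/4$ for $d\ge2$. ∎

## 4 Geometric Means of Determinants and Volumes

### 4.1 A strengthening of Barvinok's lower bound

Barvinok's bound follows from the inequality $D(A)\ge\sum_ja_{ij}D(A(i|j))$. We improve this inequality by using the conditional independence of any two cofactors of a row.

**Lemma 9.** *For $n\ge2$, every $n\times n$ pattern $A$, every row $i$, and every column $c$,*
$$\sqrt{D(A)}\ \ge\ a_{ic}\sqrt{D(A(i|c))}+\Big(\sum_{j\ne c}a_{ij}D(A(i|j))\Big)^{1/2}.$$

*Proof.* Let $G\in\mathcal G_A$ and write
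$$Y_j:=a_{ij}(\det G(i|j))^2,\qquad y_j:=\sqrt{\operatorname{gm}(Y_j)},\qquad y:=\Big(\sum_{j\ne c}y_j^2\Big)^{1/2}.$$
Given all rows but row $i$, the determinant of $G$ is a centered normal variable with variance $\sum_jY_j$. So $\operatorname{gm}((\det G)^2)=e^{\ell_1}\operatorname{gm}(\sum_jY_j)$. It remains to prove that $\operatorname{gm}(\sum_jY_j)\ge(y_c+y)^2$. This is clear if $y=0$, so assume that $y>0$.

Fix $j\ne c$ and condition on all columns except $c$ and $j$. Then $\det G(i|c)$ is a linear form in column $j$, and $\det G(i|j)$ is a linear form in column $c$. Hence $(Y_c,Y_j)$ is distributed as $(s^2g_1^2,\,t^2g_2^2)$. Here $s,t\ge0$ depend only on the other columns, and $g_1,g_2$ are standard normal and independent of each other and of those columns.

By Lemma 5(iii) and (1), for every $\alpha\ge0$,
$$\operatorname{gm}(\alpha^2Y_c+Y_j)=e^{\ell_1}\operatorname{gm}(\alpha s+t)^2\ge e^{\ell_1}\big(\alpha\operatorname{gm}(s)+\operatorname{gm}(t)\big)^2=(\alpha y_c+y_j)^2 .$$
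Choose $\alpha_j=y_j/y$, so that $\sum_{j\ne c}\alpha_j^2=1$, and apply (1) again:
$$\operatorname{gm}\Big(\sum_jY_j\Big)\ge\sum_{j\ne c}\operatorname{gm}(\alpha_j^2Y_c+Y_j)\ge\sum_{j\ne c}\alpha_j^2(y_c+y)^2=(y_c+y)^2.\qquad∎$$

**Theorem 10.** *Let $A$ be an $n\times n$ pattern and let $A'=A(h|c)$ be admissible. Then*
$$D(A)\ge\frac{(\operatorname{per}A)^2}{\operatorname{per}A'}.$$

*Proof.* For $n=1$ both sides equal $a_{11}$. Let $n\ge2$ and apply induction. Choose a good row $i$ of $A'$ and write $L:=\{j\ne c: a_{ij}=1\}$. This set is nonempty, and $A'(i|j)$ is admissible for every $j\in L$.

First view $A'(i|j)$ as $A(i|j)$ without row $h$ and column $c$. The inductive hypothesis and the Cauchy–Schwarz inequality give
$$\sum_{j\in L}D(A(i|j))\ge\sum_{j\in L}\frac{(\operatorname{per}A(i|j))^2}{\operatorname{per}A'(i|j)}\ge\frac{\big(\sum_{j\in L}\operatorname{per}A(i|j)\big)^2}{\operatorname{per}A'} .$$

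Next fix any $j\in L$ and view $A'(i|j)$ as $A(i|c)$ without row $h$ and column $j$. The inductive hypothesis gives
$$D(A(i|c))\ge\frac{(\operatorname{per}A(i|c))^2}{\operatorname{per}A'(i|j)}\ge\frac{(\operatorname{per}A(i|c))^2}{\operatorname{per}A'} .$$

Substitute both bounds into Lemma 9 and use the expansion of $\operatorname{per}A$ along row $i$. ∎

### 4.2 An upper bound for the volume of a bordered matrix

**Lemma 11.** *Let $A$ be admissible, let $G\in\mathcal G_A$, and let $M=(G\,|\,B)$ for an independent $n\times k$ Gaussian matrix $B$. Then*
$$\mathbb E\ln v_2^2(M)\le\ln R_k(A)+\ln\frac k{n+k}+\sum_{i=0}^{n-1}\epsilon_{k+i}.$$

*Proof.* Let $\phi_i$ be the conditional expectation of $v_2^2(M)=\det(MM^T)$ given the first $i$ rows of $M$. It is positive almost surely, and $\phi_n=v_2^2(M)$. The Cauchy–Binet formula and the Godsil–Gutman identity give $\phi_0=R_k(A)$.

As a function of row $i$, $\phi_i$ is a positive semidefinite quadratic form on $\mathbb R^{n+k}$. It vanishes on the span of the preceding rows, which are linearly independent. So its rank is at most $m=n+k-i+1$. Its mean over row $i$ is $\phi_{i-1}$. By Lemma 5(i),
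$$\mathbb E\ln\phi_i-\mathbb E\ln\phi_{i-1}\le\ell_m-\ln m=\ln\frac{m-1}m+\epsilon_{m-1}.$$
Sum these bounds over $i=1,\dots,n$. ∎

# PART II. THE WORST PATTERN

## 5 Proof of the First Main Result

### 5.1 Fully indecomposable patterns

**Theorem 12.** *Let $A$ be a fully indecomposable $n\times n$ pattern, $n\ge2$. Then $\Delta_k(A)<n\omega_k$ for all $k\ge1$. Moreover,*
$$\Delta_1(A)\le n\ln\sqrt{2e^\gamma}+\tfrac12\ln n,\qquad\sqrt{2e^\gamma}<1.888 .$$

*Proof.* Write $Q_k:=R_k(A)/\operatorname{per}A$ and $\beta:=\mu/\operatorname{per}A$, for $\mu$ of Lemma 8. Then $0<\beta\le1/2$, because every row has at least two ones.

Theorem 10 gives $D(A)\ge\operatorname{per}A/\beta$. Lemma 8 and (3) give
$$\beta Q_1\le\beta+\frac{n^2}4\le\frac{n^2+2}4 .$$
Lemmas 6 and 7 give $Q_k\le T$ and $Q_k^{1/k}\le Q_1$. Therefore
$$\frac{R_k(A)}{D(A)}\le\beta Q_k\le\min\Big\{\frac T2,\ \frac{n^2+2}4\,T^{1-1/k}\Big\}.\tag{5}$$

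Recall that $\mathbb E\ln v_2^2(G)=\ln D(A)+n\ell_1$ and $2\omega_k=\ln k+\epsilon_k-\ell_1$. Lemma 11 now yields
$$2\Delta_k(A)-2n\omega_k\le\ln\frac{R_k(A)}{D(A)\,k^{n-1}(n+k)}-\sum_{i=1}^{n-1}(\epsilon_k-\epsilon_{k+i}).\tag{6}$$

*Case $k\ge2$.* The right-hand side of (5) is less than $k^{n-1}(n+k)$ by Lemma 19 in the Appendix. The sum in (6) is positive by (2). So the right-hand side of (6) is negative.

*Case $k=1$.* By (5), the fraction in (6) is at most $\frac{n^2+2}{4(n+1)}\le\frac n4$. By (2),
$$\sum_{j\ge1}\epsilon_j\le\epsilon_1+\tfrac16\big(\tfrac{\pi^2}6-1\big)<0.224 .$$
Hence
$$2\Delta_1(A)-n\ln4\le\ln\frac n4-n\epsilon_1+0.224.\tag{7}$$
The maximum of $\ln(n/4)-n\epsilon_1$ over real $n>0$ is $-\ln(4e\epsilon_1)<-0.231$. So the right-hand side of (7) is negative.

The last claim of the theorem also follows from (7), because $\ln4-\epsilon_1=\ln(2e^\gamma)$. ∎

### 5.2 Block triangular patterns

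**Lemma 13.** *Let $A$ be admissible and let $G\in\mathcal G_A$. Let $B$ be an $n\times k$ matrix, independent of $G$, whose rows are independent centered normal vectors with covariance matrices $\Sigma_i\preceq I_k$. Then $\mathbb E\ln\Lambda(G,B)\le\Delta_k(A)$, with equality if and only if all $\Sigma_i=I_k$.*

*Proof.* Replace the matrices $\Sigma_i$ by $I_k$ one at a time. Given the other rows of $M=(G\,|\,B)$, the squared volume of $M$ is a positive semidefinite quadratic form in row $i$. This form is positive at every vector $(\mathbf 0\,|\,\mathbf u)$ with $\mathbf u\ne\mathbf 0$, because the other rows of $G$ are linearly independent. So its mean strictly increases if $\Sigma_i\ne I_k$. Apply Lemma 5(ii). ∎

**Lemma 14.** *Let $A=\begin{pmatrix}A_1&O\\A_{21}&A_2\end{pmatrix}$ for admissible patterns $A_1$ and $A_2$. Then*
$$\Delta_k(A)\le\Delta_k(A_1)+\Delta_k(A_2),$$
*with equality if and only if $A_{21}$ has no zeros.*

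*Proof.* Partition $G$, $B$, and $X=G^{-1}B$ accordingly. Then $X_1=G_1^{-1}B_1$ and $X_2=G_2^{-1}(B_2-G_{21}X_1)$. Write
$$S:=I_k+X_1^TX_1,\qquad\widetilde B:=(B_2-G_{21}X_1)S^{-1/2}.$$
Since $I_k+X^TX=S+X_2^TX_2$, we have $\Lambda(G,B)=\Lambda(G_1,B_1)\,\Lambda(G_2,\widetilde B)$.

Let $\mathbf x_j^T$ denote the rows of $X_1$. They are nonzero almost surely. Given $G_1$ and $B_1$, the rows of $\widetilde B$ are centered normal vectors, independent of each other and of $G_2$. Row $i$ has covariance matrix
$$S^{-1/2}\Big(I_k+\sum_j(A_{21})_{ij}\,\mathbf x_j\mathbf x_j^T\Big)S^{-1/2}\preceq I_k .$$
Equality holds here exactly when row $i$ of $A_{21}$ has no zeros. Apply Lemma 13 conditionally. ∎

*Proof of Theorem 2.* Permutations of rows and columns preserve $\Delta_k$. For $n=1$ we have $\Delta_k(A)=\frac12(\ell_{k+1}-\ell_1)=\omega_k$.

Let $n\ge2$. If $A$ is fully indecomposable, Theorem 12 gives strict inequality. Otherwise permute $A$ into the form of Lemma 14 and apply induction to $A_1$ and $A_2$. This gives $\Delta_k(A)\le n\omega_k$.

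Equality requires that $A_{21}$ have no zeros and that $A_1$ and $A_2$ be full triangular up to permutations. Then so is $A$. Conversely, repeated application of Lemma 14 gives equality for the full triangular pattern. ∎

## 6 Norms of Inverses and Small Singular Values

### 6.1 Concentration and the proof of the second main result

**Lemma 15.** *Let $A$ be an admissible $n\times n$ pattern, let $G\in\mathcal G_A$, and let $\mathbf b$ be an independent Gaussian vector. Write $f:=\ln\Lambda(G,\mathbf b)$. Then*
$$\mathbb Ee^{s(f-\mathbb Ef)}\le\cos^{-n}(\pi s/2)\quad\text{for }-1<s<1.$$

*Proof.* Let $\mathbb E_i$ denote the expectation over row $i$ of $(G\,|\,\mathbf b)$ alone. The other equations of the system $G\mathbf x=\mathbf b$ define a line $\mathbf x=\mathbf x_0+\lambda\mathbf z$, where $\|\mathbf z\|=1$ and $\mathbf x_0\perp\mathbf z$. Equation $i$ gives
$$\lambda=\frac{b_i-G_{i,:}\mathbf x_0}{G_{i,:}\mathbf z}.$$
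This is a ratio of two centered jointly normal variables with a nonsingular covariance matrix. So $\lambda$ has a Cauchy law, with some location $a$ and scale $\sigma>0$.

Write $\nu:=(1+\|\mathbf x_0\|^2)^{1/2}$ and $\zeta:=\nu-\lambda\sqrt{-1}$, so that $e^f=|\zeta|$. The functions $\ln\zeta$ and $\zeta^s$ are holomorphic for $\operatorname{Im}\lambda>-\nu$ and grow more slowly than some power $|\lambda|^\theta$ with $\theta<1$. By the residue theorem,
$$\mathbb E_if=\ln|\zeta_0|\quad\text{and}\quad\mathbb E_i\zeta^s=\zeta_0^s\quad\text{for}\quad\zeta_0=\nu+\sigma-a\sqrt{-1}.$$
As in the classical proof of Kolmogorov's inequality for conjugate functions, use the bound $\operatorname{Re}\zeta^s\ge|\zeta|^s\cos(\pi s/2)$. It gives
$$\mathbb E_ie^{s(f-\mathbb E_if)}\le1/\cos(\pi s/2).$$

Reveal the rows one by one. The $i$th martingale difference of $f$ is the conditional expectation of $f-\mathbb E_if$ given the first $i$ rows. By Jensen's inequality it obeys the same bound, conditionally on the first $i-1$ rows. Multiply these $n$ bounds. ∎

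*Proof of Theorem 3.* The pattern of $G$ has an admissible $n\times n$ submatrix. Passing to it cannot increase any singular value, so we may assume that $G$ is square, with pattern $A$.

Apply Lemma 5(i) to the form $\|G^{-1}\mathbf b\|^2$ and notice that $\ell_1/2>-\ln2$. Together with Theorem 2, this gives
$$Y:=\ln\|G^{-1}\|_F-(n+1)\ln2\le\mathbb E(f\mid G)-\Delta_1(A).$$
Hence $\mathbb EY\le0$. For $0<s<1$, Jensen's inequality, Lemma 15, and the product formula for the cosine give
$$\ln\mathbb Ee^{sY}\le-n\sum_{m\text{ odd}}\ln\Big(1-\frac{s^2}{m^2}\Big)\le\frac{vs^2}{2(1-s)},\qquad v:=\frac{\pi^2n}4 .$$
Markov's inequality with $s=\sqrt{2t}/(\sqrt v+\sqrt{2t})$ now yields $\operatorname{Probability}\{Y\ge\sqrt{2vt}+t\}\le e^{-t}$. This is the claimed tail bound.

For the full triangular pattern we have $\|G^{-1}\|_F\ge1/|g_{11}|$. Apply Jensen's inequality first to $\mathbf b$ and then to $g_{11}$:
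$$n\ln4\le\mathbb E\ln(1+\|G^{-1}\|_F^2)\le\mathbb E\ln\big((1+g_{11}^2)\|G^{-1}\|_F^2\big)\le\ln2+\mathbb E\ln\|G^{-1}\|_F^2.\qquad∎$$

### 6.2 Products of the smallest singular values

**Corollary 16.** *Let $A$ be an admissible $n\times n$ pattern, let $1\le k\le n$, and let $P_k$ be the product of the $k$ smallest singular values of $G\in\mathcal G_A$. Then*
$$\mathbb E\ln(1/P_k)\le n\omega_k+\ln2 .$$
*For the full triangular pattern,* $\mathbb E\ln(1/P_k)\ge n\omega_k-\frac32k\ln(n+1)$.

*Proof.* Let $\tau_1\ge\dots\ge\tau_n$ be the singular values of $G^{-1}$. By orthogonal invariance, given $G$ the matrix $X^TX$ is distributed as $\sum_i\tau_i^2\mathbf g_i\mathbf g_i^T$, for independent Gaussian vectors $\mathbf g_i\in\mathbb R^k$. Keep only the first $k$ terms and obtain
$$2\Delta_k(A)\ge2\,\mathbb E\ln(1/P_k)+\mathbb E\ln\det(\mathbf g_1|\cdots|\mathbf g_k)^2 .$$
The last expectation equals $\ell_1+\dots+\ell_k\ge\ell_1>-\ln4$. Theorem 2 now gives the first claim.

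For the second claim, let $e_m$ denote the $m$th elementary symmetric function. The Cauchy–Binet formula gives
$$\mathbb E(\Lambda^2\mid G)=\sum_m\binom kmm!\,e_m(\tau_1^2,\dots,\tau_n^2)\le(n+1)^k\prod_{i\le k}\max\{1,\tau_i^2\}.$$
Here $\max\{1,\tau_i^2\}\le\tau_i^2(1+\|G\|_F^2)$, and $\mathbb E\ln(1+\|G\|_F^2)\le2\ln(n+1)$. Apply Jensen's inequality and the equality case of Theorem 2. ∎

### 6.3 Narrow bands are nearly the worst

**Theorem 17.** *Let the ones of $A$ fill the diagonal and the first $d\ge2$ subdiagonals. Let $\varphi_d\in(1,2)$ be the positive root of $\varphi^d=\varphi^{d-1}+\dots+\varphi+1$. Then $\Delta_1(A)\ge(n-1)\ln\varphi_d$.*

Here $\varphi_2=1.618\ldots$, and $2-\varphi_d=\varphi_d^{-d}$ decays exponentially in $d$.

*Proof.* We have $\operatorname{per}A=D(A)=1$. Obtain $\widehat A$ by bordering $A$ with a row and a column of ones. Then $\operatorname{per}\widehat A=R_1(A)$.

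A matrix in $\mathcal G_{\widehat A}$ has determinant $(g-\mathbf c^TG^{-1}\mathbf b)\det G$. Given $G$ and $\mathbf b$, the first factor is a centered normal variable with variance $\Lambda^2(G,\mathbf b)$. Hence $D(\widehat A)=e^{2\Delta_1(A)}$, and Theorem 10 gives $\Delta_1(A)\ge\ln R_1(A)$.

Every chain $i_1<\dots<i_m$ with gaps at most $d$ gives a distinct matching counted by $R_1(A)$. Namely, row $i_1$ takes the extra column, row $i_{s+1}$ takes column $i_s$, and the other rows take their diagonal entries. Let $c_i$ count the chains that end at $i$. Then $c_i=2^{i-1}$ for $i\le d$, and $c_i\ge c_{i-1}+\dots+c_{i-d}$ for $i>d$. So $R_1(A)\ge c_n\ge\varphi_d^{\,n-1}$. ∎

# PART III. CUR LRA AND SUMMARY

## 7 Accuracy of the Primitive CUR Algorithm on Sparse Factor-Gaussian Inputs

Let $W=GH+E$, where $G$ and $H$ are sparse Gaussian matrices of sizes $p\times r$ and $r\times q$ with $p,q>r$, and $E$ is a perturbation. Fix sets $\mathcal I$ of $r$ rows and $\mathcal J$ of $r$ columns such that $G_{\mathcal I,:}$ and $H_{:,\mathcal J}$ have admissible patterns. This condition is necessary for the unperturbed generator $K:=G_{\mathcal I,:}H_{:,\mathcal J}$ to be nonsingular.

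The primitive algorithm of [PLSZ17] outputs $C=W_{:,\mathcal J}$, $U=W_{\mathcal I,\mathcal J}^{-1}$, and $R=W_{\mathcal I,:}$. The product $CUR$ reproduces the rows $\mathcal I$ and the columns $\mathcal J$ exactly. For $i\notin\mathcal I$ and $j\notin\mathcal J$, define
$$\mathbf u^T:=(-G_{i,:}G_{\mathcal I,:}^{-1}\ |\ 1),\qquad\mathbf v:=\begin{pmatrix}-H_{:,\mathcal J}^{-1}H_{:,j}\\1\end{pmatrix},\qquad\kappa_{ij}:=\|\mathbf u\|\,\|\mathbf v\| .$$
Let $E'$ be the submatrix of $E$ in the rows $\mathcal I\cup\{i\}$ and the columns $\mathcal J\cup\{j\}$, with $i$ and $j$ placed last.

**Theorem 18.** *For all patterns of $G$ and $H$ as above, the following hold.*

*(i) If $\eta:=\|E'\|\,\|K^{-1}\|<1$, then*
$$|(W-CUR)_{ij}|\le\frac{\kappa_{ij}\|E'\|}{1-\eta}.$$
*The factor $\kappa_{ij}$ is the best possible as $\|E'\|\to0$.*

*(ii)* $\mathbb E\log_2\kappa_{ij}\le2r$ *and* $\mathbb E\log_2\|K^{-1}\|\le2r+2$.

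*(iii) Write $h:=v_2(G)v_2(H)/v_2(K)$. No $r\times r$ submatrix of $GH$ has volume exceeding $h\,v_2(K)$, and* $\mathbb E\ln h\le r(\omega_{p-r}+\omega_{q-r})$.

*The bounds on the expected logarithms of $\kappa_{ij}$ and $h$ are attained if $G_{\mathcal I,:}$ and $H_{:,\mathcal J}$ are full triangular and the rest of $G$ and $H$ is dense.*

*Proof.* The entry $(W-CUR)_{ij}$ is the Schur complement of $W_{\mathcal I,\mathcal J}$ in the corresponding $(r+1)\times(r+1)$ submatrix of $W$. Replace the last row and the last column of this submatrix by the linear combinations with coefficients $\mathbf u$ and $\mathbf v$. This preserves the Schur complement and removes the contribution of $GH$ to that row and column. Thus
$$(W-CUR)_{ij}=\mathbf u^TE'\mathbf v-\mathbf y^TU\mathbf z,$$
where $\mathbf y$ and $\mathbf z$ consist of the first $r$ coordinates of $E'^T\mathbf u$ and $E'\mathbf v$. Since $\|U\|\le\|K^{-1}\|/(1-\eta)$, the bound in (i) follows. For sharpness, take $E'$ proportional to $\mathbf u\mathbf v^T$.

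Next notice that $\|\mathbf v\|=\Lambda(H_{:,\mathcal J},H_{:,j})$. Likewise $v_2(H)/v_2(H_{:,\mathcal J})=\Lambda(H_{:,\mathcal J},B)$, where $B$ consists of the other $q-r$ columns of $H$. Apply Lemma 13 and Theorem 2 to these quantities and to their counterparts for $G^T$. This gives the bounds for $\kappa_{ij}$ and $h$, together with the equality cases.

The bound for $\|K^{-1}\|$ follows from Theorem 3. Finally, every $r\times r$ minor of $GH$ is the product of a minor of $G$ and a minor of $H$, so its modulus is at most $v_2(G)v_2(H)$. ∎

For the extremal patterns, Lemma 15 shows that $\kappa_{ij}=4^{r+O(\sqrt r)}$ with probability close to 1. So for a fixed generator, no error bound polynomial in $r$ can cover all sparse factor-Gaussian inputs. On the other hand, the expected loss in each entry is at most $2r$ bits, regardless of the size of the input.

## 8 Summary and Research Directions

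Among all admissible patterns, the full triangular one uniquely maximizes the expected logarithm of the volume ratio $\Lambda$, for every size and every number of right-hand sides. The rate $2^n$ of [VT98] is therefore the worst growth rate of the inverse of any sparse Gaussian matrix.

Our proofs leave the following questions open.

1. Does $\Lambda(G,\mathbf b)$ for the full triangular pattern stochastically dominate its counterparts for all other patterns? We have compared only the expected logarithms and proved concentration.
2. What is the worst rate for fully indecomposable patterns? We do not claim that the constant of Theorem 12 is sharp.
3. Does Theorem 2 extend to variances that equal 1 on the diagonal and lie anywhere in $[0,1]$ off it? Lemma 6 and Theorem 10 use the fact that all variances are 0 or 1.

# Appendix

## A An Elementary Inequality

**Lemma 19.** *Let $n,k\ge2$ be integers and let $T=\frac12(k+2)(k+1)^{n-1}$. Then at least one of the numbers*
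$$F_1:=\frac{T}{2k^{n-1}(n+k)},\qquad F_2:=\frac{(n^2+2)\,T^{1-1/k}}{4k^{n-1}(n+k)}$$
*is less than 1.*

*Proof.* Write $x:=n/k$. Since $1+2/k\le(1+1/k)^2$, we have
$$F_1\le\frac{(1+1/k)^{kx+1}}{4(1+x)}.\tag{8}$$
We also use the bounds $\ln(1+1/k)\le1/\sqrt{k(k+1)}\le1/(k+3/8)$.

*Case 1: $x\le8/3$.* The numerator in (8) is convex in $x$ and the denominator is linear. At $x=0$ the numerator is at most $3/2<4$. At $x=8/3$ it is at most $e^{8/3}<14.4<44/3$. Hence $F_1<1$.

*Case 2: $x>8/3$ and $k\ge6$.* Now $kx+1\le x(k+3/8)$, so $F_1\le e^x/(4(1+x))$. We also have
$$n^2+2\le x^2k(k+1),\qquad T^{-1/k}\le2^{1/k}(k+1)^{-x}\le(1+1/k)(k+1)^{-x}.$$
Therefore
$$F_2=F_1\,\frac{n^2+2}2\,T^{-1/k}\le\frac{x^2e^x(k+1)^{2-x}}{8(1+x)}\le\frac{x^2e^x\,7^{2-x}}{8(1+x)} .$$
The last function is less than $0.96$ at $x=8/3$. Its logarithmic derivative is less than $2/x+1-\ln7$, which is negative for $x\ge8/3$. Hence $F_2<1$.

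*Case 3: $x>8/3$ and $2\le k\le5$.* Here $n^2+2\le(n-1)(n+k)$, so
$$F_2\le\frac14\Big(\frac{k+2}2\Big)^{1-1/k}(n-1)\,\rho_k^{\,n-1},\qquad\rho_k:=\frac{(k+1)^{1-1/k}}k.\tag{9}$$
The function $t\rho_k^t$ increases up to $t=1/\ln(1/\rho_k)$ and then decreases. This locates the maximum of (9) over the integers $n>8k/3$:

| $k$ | range of $n$ | $\rho_k$ | maximizing $n$ | maximum of (9) |
|---|---|---|---|---|
| 2 | $n\ge6$ | $0.8660\ldots$ | 8 | $<0.91$ |
| 3 | $n\ge9$ | $0.8399\ldots$ | 9 | $<0.92$ |
| 4 | $n\ge11$ | $0.8359\ldots$ | 11 | $<0.96$ |
| 5 | $n\ge14$ | $0.8385\ldots$ | 14 | $<0.91$ |

Hence $F_2<1$ in this case as well. ∎
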